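# Limits of Provable Guarantees for Labelled Topic Models on Binarized Text

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a latent variable model for labelled text in which a document is recorded only as its set of distinct words. Dasgupta (2016) fits the model to such data from third order moments, and states an $O(N^{-1/2})$ error bound for $N$ documents. We show that when document lengths are unobserved and their law is unknown, no estimator has this guarantee, and we determine what replaces it. Suppose there is a fixed number of well-conditioned topics, each document has one label, and no word has probability above $\eta$. Suppose also that, for each topic, a constant fraction of the documents have that topic and length about $m\ge3$, where $m\eta$ is below a small constant. With $D\gtrsim1/\eta$ words and $L\ge2$ labels, the minimax $\ell_1$ error of the word and label distributions is of order
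$$\min\Big\{1,\ \sqrt{D/(mN)}+\sqrt{L/N}\Big\}+e^{-\Theta(1/\eta)}.$$
The last term persists with infinitely many documents. The upper bound is attained in polynomial time and needs no tail assumption on the lengths. Moments of any fixed order leave an error of at least a fixed power of $m\eta$.

## 1 Introduction

Large labelled corpora are often stored as sparse binary matrices, which say whether a word occurs in a document but not how often. Dasgupta [1] proposes a method of moments for such data. A document has a hidden topic, its words and label are drawn independently given the topic, and the parameters are extracted from third order moments of the binary matrix. Theorem 1 of [1] states that the error is $O(N^{-1/2})$. The number of draws in a document is left unspecified there. We take it to be random with an unknown law, and ask how good a guarantee any method can have.

Guarantees for topic models usually require the tokens or their counts. This is so for tensor methods [2, 3], for minimax estimation with anchor words [4], and for recent work on heavy-tailed lengths [5]. Finite mixtures of Bernoulli products are generically identifiable [6] and have near-optimal algorithms [7]. They cover binarized text with Poisson lengths, but not with an unknown length law.

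The closest work is on panel data. With one topic and mixed Poisson lengths, our model is a binary response model with fixed effects. Identification can fail in such models [8], and bounds on average effects can shrink exponentially with the number of periods [9]. Functional differencing [10] and its approximate and higher order versions [11, 12, 13] construct moments that are nearly free of the fixed effect, and we follow that principle. Those works concern low-dimensional targets. Here every word has its own parameter, each word is rare, and the topic is latent. We know of no earlier minimax rate for this problem.

We construct pairs of models whose binarized documents have exactly the same law and whose topics are $e^{-O(1/\eta)}$ apart. We then show that, under the assumptions of Section 2.1, this is essentially the only loss. A polynomial time algorithm has the error that would be optimal with full counts, up to a constant factor and an additive $e^{-\Omega(1/\eta)}$. The algorithm uses moments of high order, and it must: the third order moments of [1] leave an error of $\Omega((m\eta)^{12})$ even when they are known exactly.

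## 2 Latent Variable Model

### 2.1 Generative Model

There are $K$ topics, with word distributions $\mu_k$ on $[D]$ and label distributions $\gamma_k$ on $[L]$. A topic and a length $(h,n)$ are drawn from a law $g$ on $[K]\times\{0,1,2,\dots\}$. Then, independently,
$$v_1,\dots,v_n\sim\mu_h,\qquad l\sim\gamma_h .$$
As in Equation (1) of [1], one label is drawn. We observe $N$ independent copies of $(S,l)$, where $S=\{v_1,\dots,v_n\}$. We write $x\in\{0,1\}^D$ for the indicator of $S$.

Let $\mathcal D_\eta$ be the set of probability vectors on $[D]$ with entries at most $\eta$. For an integer $m\ge3$, let $\Theta$ consist of the models $\theta=(\mu,\gamma,g)$ such that:

- **(A1)** $\|\sum_ka_k\mu_k\|_1\ge\kappa\max_k|a_k|$ for all $a\in\mathbb R^K$;
- **(A2)** $\mu_k\in\mathcal D_\eta$ for all $k$;
- **(A3)** $P[h=k,\ m\le n\le2m]\ge\kappa$ for all $k$.

The law $g$, including the topic weights, is a nuisance parameter and is otherwise arbitrary. The loss is
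$$\ell(\theta,\theta')=\min_{\sigma}\max_k\big(\|\mu_k-\mu'_{\sigma(k)}\|_1+\|\gamma_k-\gamma'_{\sigma(k)}\|_1\big),$$
where $\sigma$ ranges over permutations. Estimators know $K,\kappa,m,\eta$. Positive constants $c,C$, and those in $O(\cdot)$, depend only on $K$ and $\kappa$. Unnumbered constants may change from line to line.

### 2.2 Moment Formulation

The *moments of order at most $r$* are the probabilities $P[B\subseteq S,\ l=l']$ with $|B|\le r$ and $l'\in[L]$. The algorithm of [1] uses only moments of order at most three.

Write $P_{\nu,n}$ and $E_{\nu,n}$ for the law and expectation of $S$ after $n$ draws from $\nu$. Write $(n)_p=n(n-1)\cdots(n-p+1)$, and use $\circ$ for the entrywise product. Define $\Phi_0=1$ and
$$\Phi_j(y)=\sum_{v_1,\dots,v_j\text{ distinct}}y_{v_1}\cdots y_{v_j},\qquad \chi(s)=\min\{1,(3-s/m)_+\}.$$
Our statistics are
$$U_{j,i}(w)=\chi(|S|-j+i)\,\Phi_j(w\circ x),\qquad j\ge3,\quad 0\le i<3m .$$
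The cutoff $\chi$ suppresses long documents.

To compute their means, put
$$q_v(\nu)=\frac{e^{t\nu_v}-1}{1+\zeta(e^{t\nu_v}-1)},\qquad \phi_j(w,\nu)=\Phi_j(w\circ q(\nu)).$$
Since $\sum_n\frac{t^n}{n!}P_{\nu,n}[S=A]=\prod_{v\in A}(e^{t\nu_v}-1)$, summing over $A$ gives the power series identity
$$\sum_n\frac{t^n}{n!}E_{\nu,n}\big[\zeta^{|S|-j}\Phi_j(w\circ x)\big]=\phi_j(w,\nu)\sum_n\frac{t^n}{n!}E_{\nu,n}\big[\zeta^{|S|}\big].\tag{1}$$
For a power series $H=\sum H_{p,i}t^p\zeta^i$, define the finite sum
$$\Lambda_{\nu,n}[H]=\sum_{p\le n}\sum_iH_{p,i}\,(n)_p\,E_{\nu,n-p}\big[\chi(|S|+i)\big].$$
Comparing coefficients of $t^n$ in (1), and replacing $\zeta^s$ by $\chi(s+i)$, we get
$$E_{\nu,n}U_{j,i}(w)=\Lambda_{\nu,n}\big[\zeta^i\phi_j(w,\nu)\big].\tag{2}$$

The third moment would have rank $K$ if $\phi_3(w,\nu)$ were equal to $t^3\langle w,\nu\rangle^3$. We cancel the difference with higher moments, using a guess of the topics.

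A *guess* is a tuple $\bar\mu\in\mathcal D_\eta^K$ satisfying (A1) with $\kappa/2$ in place of $\kappa$. By duality it has *dual vectors* $f_1,\dots,f_K$ with $\langle f_a,\bar\mu_k\rangle=\mathbf 1_{a=k}$ and $\|f_a\|_\infty\le2/\kappa$. They can be found by linear programming.

**Lemma 1.** *Let $r\ge3$ and $r\eta\le c$. For every guess and every $w\in[-1,1]^D$, there are real power series $\rho_{a,j}(\zeta)=\sum_i\rho_{a,j,i}\zeta^i$, for $a\le K$ and $3\le j\le r$, with the following properties. Their coefficients are cubic forms in $w$, and*
$$G(\nu):=\phi_3(w,\nu)-t^3\langle w,\nu\rangle^3-\sum_{a,j}\rho_{a,j}\,\phi_j(f_a,\nu)$$
*has the form $\sum_{p\ge3}G_p(\nu)t^p$. For $|\zeta|<2$ and $\nu\in\mathcal D_\eta$,*
$$|\rho_{a,j}|\le\omega_j,\qquad |G_p(\nu)|\le\omega_p\ \ (p\ge3),\qquad |G_p(\nu)|\le\omega_p\min_k\|\nu-\bar\mu_k\|_1\ \ (3\le p\le r),$$
*where $\omega_p=(C_1\eta)^{\max(1,p-3)}$ and $C_1$ does not depend on $r$.*

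The corrected third moment is
$$V_w(S)=U_{3,0}(w)-\sum_{a\le K}\sum_{j=3}^r\sum_{i<3m}\rho_{a,j,i}\,U_{j,i}(f_a).\tag{3}$$

### 2.3 Parameter Extraction

For weights $\alpha_k\in[2\kappa/9,512]$, consider the tensor
$$T(b;w,w',w'')=\sum_k\alpha_k\langle b,\gamma_k\rangle\langle w,\mu_k\rangle\langle w',\mu_k\rangle\langle w'',\mu_k\rangle.\tag{4}$$
The norm of a multilinear form is its largest absolute value on arguments with entries in $[-1,1]$. Suppose each guess $\bar\mu$ supplies an estimate $\hat T_{\bar\mu}$ of $T$. Algorithm 1 alternates a tensor power step [2] with a new correction. Its initialization is a greedy form of the maximal volume principle [14].

> **Algorithm 1: Corrected Method of Moments**
>
> 1. Take a guess whose topics are uniform on disjoint sets of $\lceil1/\eta\rceil$ words. Put $\hat T=\hat T_{\bar\mu}$ and $\hat M(u,u')=\hat T(\mathbf 1;u,u',\mathbf 1)$.
> 2. For $j=1,\dots,K$, choose $u_j,u'_j\in[-1,1]^D$ to maximize $|\det(\hat M(u_a,u'_{a'}))_{a,a'\le j}|$ within an absolute constant factor.
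> 3. Search the combinations of $u_1,\dots,u_K$ with coefficients in $c_4\mathbb Z\cap[-C_4,C_4]$. Choose $f_1,\dots,f_K$ among them to minimize $\max_{a\ne a'}\|\hat T(\mathbf 1;f_a,f_{a'},\cdot)\|_1$, subject to $\hat M(f_a,f_a)\ge\kappa/9$ for all $a$.
> 4. Repeat $I$ times:
>    - Divide $\hat T(\mathbf 1;f_k,f_k,\cdot)$ and $\hat T(\cdot\,;f_k,f_k,\mathbf 1)$ by the sums of their entries.
>    - Project them in $\ell_1$ onto $\mathcal D_\eta$ and onto the simplex, obtaining $\bar\mu_k$ and $\bar\gamma_k$.
>    - Replace the $f_k$ by the dual vectors of $\bar\mu$, and $\hat T$ by $\hat T_{\bar\mu}$.
> 5. Output $(\bar\mu,\bar\gamma)$. If any step is undefined, output uniform vectors.

The determinant in Step 2 is bilinear in $(u_j,u_j')$. Alon and Naor [15] give a deterministic polynomial time algorithm that maximizes a real bilinear form over a product of two cubes within an absolute constant factor. Step 3 is a search of constant size.

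Write $d(\bar\mu)=\max_k\min_a\|\mu_k-\bar\mu_a\|_1$.

**Lemma 2.** *There are constants $c_3,c_4,C_4$ such that the following holds. Let $\theta\in\Theta$, and suppose that $\|\hat T_{\bar\mu}-T\|\le\tau+c_3\,d(\bar\mu)$ for every guess. Then the output of Algorithm 1 has loss at most $C(\tau+2^{-I})$.*

## 3 Moment Estimation

Take $r=\lfloor c_2/\eta\rfloor$ for a small constant $c_2$, and let $\hat E$ denote the average over the corpus. Define $\hat T_{\bar\mu}$, symmetric in its last three arguments, by
$$\hat T_{\bar\mu}(b;w,w,w)=m^{-3}\,\hat E\big[b_l\,V_w(S)\big].\tag{5}$$
Put
$$\varepsilon_N=\sqrt{\frac D{mN}}+\sqrt{\frac LN}.$$

**Lemma 3.** *Let $\theta\in\Theta$ and $m\le r$. There are weights $\alpha_k\in[2\kappa/9,512]$ and a random variable $Z$ with $EZ\le C\varepsilon_N$ such that, simultaneously for all guesses,*
$$\|\hat T_{\bar\mu}-T\|\le C\big(Z+e^{-r}+m\eta\,d(\bar\mu)\big).$$

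The coefficients in (3) are easy to compute. They solve the equations $G(\bar\mu_k)\equiv0$ modulo $t^{r+1}$ and $\zeta^{3m}$, for $k\le K$. This is a square linear system of size $3mK(r-2)$. Lemma 6 below solves it for every right side, so it is nonsingular. Its entries come from truncated multiplication of the factors of $\prod_v(1+zf_{a,v}q_v)$, and $m,r\le D$. The entries of (5) follow by polarization. For fixed $K$ and $\kappa$, Algorithm 1 therefore uses $\mathrm{poly}(N,D,L,I)$ arithmetic operations and calls to linear and semidefinite programs.

## 4 Convergence Bounds on Parameters

In Theorems 1 and 2, fix $K\ge1$ and $0<\kappa\le\kappa_0/K$, where $\kappa_0$ is the absolute constant of Lemma 4. Assume that
$$m\ge3,\qquad m\eta\le c,\qquad D\ge6K/\eta,\qquad L\ge2 .$$

**Theorem 1.** *For every $N\ge1$,*
$$c\min\{1,\varepsilon_N\}+e^{-C/\eta}\ \le\ \inf_{\hat\theta}\sup_{\theta\in\Theta}E_\theta\,\ell(\hat\theta,\theta)\ \le\ C\varepsilon_N+e^{-c/\eta}.$$
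*Algorithm 1 attains the upper bound, with the tensors (5) and $I=\lceil\log_2N\rceil+1$. Moreover, $\Theta$ contains two models at distance at least $e^{-C/\eta}$ that give the same law of $(S,l)$.*

The lower bound $c\min\{1,\varepsilon_N\}$ holds even if all tokens and hidden topics are revealed. So binarization costs only a constant factor for $N\le e^{c/\eta}$, although it rules out consistency. In each of the two indistinguishable models the topics have disjoint supports and the $\gamma_k$ are arbitrary. Full rank assumptions, such as those of [1], therefore do not help.

Next we bound what moments of a given order can determine. Call a model *light-tailed* if $E(n)_j\le(4(m+j))^j$ for all $j\ge1$. Let $\beta_r$ be the supremum of $\ell(\theta,\theta')$ over light-tailed $\theta,\theta'\in\Theta$ with equal moments of order at most $r$.

**Theorem 2.** *Let $r\ge3$ and $\lambda=(m+r)\eta\le c$. Then*
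$$\max\Big\{\eta\,(c\lambda)^{2r},\ (c\lambda/r)^{r(r+1)}\Big\}\ \le\ \beta_r\ \le\ (C\lambda)^{r-2}.$$
*In particular $\beta_3\ge c(m\eta)^{12}$, and $\beta_r=\lambda^{\Theta(r)}$ when $r\ge\log(1/\eta)$.*

Thus, when $m\eta$ is a fixed small constant, the population moments used in [1] leave a constant error, however large the vocabulary is.

The failure of identification is not confined to special topics. The next statement does not use (A1)–(A3).

**Theorem 3.** *Let $D\ge2$ and $L\ge K$. Let the topic have law $\pi$, and let the length be independent of the topic, with any law of infinite support. For almost every $(\pi,\mu,\gamma)$ the following holds. For all probability vectors $\pi',\mu'_k$ close enough to $\pi,\mu_k$, put $\gamma'_k=\gamma_k+\sum_a(\pi_a-\pi'_a)\gamma_a$. Then there is a length law, independent of the topic, under which $(\pi',\mu',\gamma')$ gives the same law of $(S,l)$.*

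All proofs are in the appendix.

## 5 Indistinguishable Models

Our examples raise the probabilities of some words and hide the change in the length law. Moment matching is a standard source of lower bounds [16]. What makes it effective here is a topic with few distinct subset sums.

**Lemma 4.** *Let $R\ge1$ be an integer and let $u>0$, with $(m+R)u\le4$. Let $\mu$ be a probability vector whose entries are multiples of $u$, and let $J\subseteq[D]$. Let $\mathcal B$ be a family of sets on which $\mu(B)\le Ru$, and on which $\mu(B)$ determines $\mu(B\cap J)$. Put*
$$\epsilon=\big(10^{-3}(m+R)u\big)^R,\qquad \nu_v=\frac{\mu_v(1+\epsilon\mathbf 1_{v\in J})}{1+\epsilon\mu(J)}.$$
*Then there are two light-tailed length laws, one for $\mu$ and one for $\nu$, under which $P[S\cap B=\emptyset]$ is the same for every $B\in\mathcal B$. Both laws give $[m,2m]$ mass at least $\kappa_0$, an absolute positive constant.*

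Note that $\nu\le2\mu$ and $\|\mu-\nu\|_1\ge\epsilon\,\mu(J)(1-\mu(J))$. Let $d_0=\lceil2/\eta\rceil$.

**Example 1.** Let $u=1/(2d_0+1)$. Give $d_0$ words probability $2u$, and let $J$ be one further word of probability $u$. The parity of $\mu(B)/u$ determines $B\cap J$.

**Example 2.** Let $u=1/((2r+1)d_0)$. Give $d_0$ words probability $(r+1)u$, and let $J$ consist of $d_0$ further words of probability $ru$. If $|B|\le r$, the residue of $\mu(B)/u$ modulo $r+1$ determines $|B\cap J|$.

In both examples $\mu,\nu\in\mathcal D_\eta$, and at most $6/\eta$ words are used. Lemma 4 gives the following three pairs.

| Topic | Family $\mathcal B$ | $R$ | Lower bound on $\lVert\mu-\nu\rVert_1$ |
|---|---|---|---|
| Example 1 | all sets | $2d_0+1$ | $e^{-C/\eta}$ |
| Example 1 | sets of size at most $r$ | $2r$ | $\eta(c\lambda)^{2r}$ |
| Example 2 | sets of size at most $r$ | $r(r+1)$ | $(c\lambda/r)^{r(r+1)}$ |

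To obtain two models in $\Theta$, place $K$ copies of $\mu$, respectively of $\nu$, on disjoint blocks of words. Use equal topic weights, lengths independent of the topic, and the same $\gamma_k$ in both. The loss between the models is $\|\mu-\nu\|_1$. By inclusion–exclusion, the first pair has the same law of $(S,l)$, and the other two pairs have equal moments of order at most $r$.

The construction also applies to multiple labels. If a document carries the set of distinct labels among an unobserved number of draws, the same examples can be placed on the $\gamma_k$.

## 6 Conclusion

With binarized text and an unknown length law, no method has an $O(N^{-1/2})$ guarantee for all $N$. For a fixed number of well-conditioned topics and small $m\eta$, the best guarantee is the rate for full counts plus $e^{-\Theta(1/\eta)}$. It is attainable in polynomial time, but not from moments of bounded order.

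We have not matched the constants in the exponent or optimized the dependence on $K$ and $\kappa$. Our upper bounds do not cover large $m\eta$, the topic weights, or binarized sets of several labels.

## Appendix A. Symmetric Polynomials

Part (i) below uses the induction on ratios familiar from the study of partition functions [17]. Part (ii) is an inequality of the type in [18].

**Lemma 5.** *Let $y\in\mathbb C^D$ satisfy $\|y\|_1\le B_1$ and $\|y\|_\infty\le B_\infty$, where $B_1\ge1$ and $rB_1B_\infty\le1/32$.*

*(i) If $|\sum_vy_v-1|\le1/4$, then $\Phi_j(y)\ne0$ and $|\Phi_{j+1}(y)/\Phi_j(y)-1|\le1/2$ for $0\le j\le r$.*

*(ii) For $j\ge1$, $|\Phi_j(y)|\le(es)^j$, where $s=|\sum_vy_v|+\sqrt{jB_1B_\infty}$.*

*Proof.* (i) Write $\Phi_j(W)$ for the polynomial restricted to the coordinates in $W$, and put $R_j(W)=\Phi_{j+1}(W)/\Phi_j(W)$. We prove the claim by induction on $j$, for every $W$ that omits at most $r-j$ coordinates. For $j=0$ we have $|R_0(W)-1|\le1/4+rB_\infty$.

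For $j\ge1$, induction gives $\Phi_j(W)=R_{j-1}(W)\Phi_{j-1}(W)\ne0$. We also have
$$\Phi_{j+1}(W)=\sum_{v\in W}y_v\Phi_j(W\setminus v),\qquad \Phi_j(W)=\Phi_j(W\setminus v)+jy_v\Phi_{j-1}(W\setminus v).$$
Therefore
$$R_j(W)=\sum_{v\in W}\frac{y_v}{1+jy_v/R_{j-1}(W\setminus v)}.$$
Each denominator is within $2rB_\infty$ of $1$. So $|R_j(W)-1|\le1/4+rB_\infty+4rB_\infty B_1<1/2$.

(ii) We have $\sum_j\Phi_j(y)z^j/j!=\prod_v(1+zy_v)$. Since $|1+u|\le\exp(\operatorname{Re}u+|u|^2/2)$, this product has modulus at most $e^j$ on $|z|=j/s$. Apply Cauchy's estimate. ∎

Let $t_0=c_0/\eta$ for a small constant $c_0$, and let $\Omega=\{|t|<t_0,\ |\zeta|<2\}$. On $\Omega$, for $\nu\in\mathcal D_\eta$, the function $q_v$ is analytic and
$$q_v=t\nu_v\big(1+O(\eta|t|)\big),\qquad \partial q_v/\partial\nu_v=t\big(1+O(\eta|t|)\big).\tag{6}$$
For $p\ge3$, let $\mathcal H_p$ be the Banach space of $K$-tuples of bounded analytic functions on $\Omega$ that are divisible by $t^p$, with the supremum norm.

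**Lemma 6.** *Let $c_0$ be small enough, let $r\le t_0$, and fix a guess. For each $F\in\mathcal H_p$ there are analytic functions $\rho_{a,j}(\zeta)$, for $a\le K$ and $p\le j\le r$, which are linear in $F$ and satisfy*
$$|\rho_{a,j}|\le2\|F\|(4/t_0)^j,\qquad F_k\equiv\sum_{a,j}\rho_{a,j}\,\phi_j(f_a,\bar\mu_k)\pmod{t^{r+1}}\quad\text{for all }k.$$
*They have real Taylor coefficients if $F$ does.*

*Proof.* Apply Lemma 5 to $y=f_a\circ q(\bar\mu_k)/t$. By (6), we may take $B_1=4/\kappa$ and $B_\infty=4\eta/\kappa$, and $\sum_vy_v=\mathbf 1_{a=k}+O(c_0)$. Hence, on $\Omega$ and for $j\le r$,
$$\phi_{j+1}(f_k,\bar\mu_k)=t\,R_{k,j}\,\phi_j(f_k,\bar\mu_k),\qquad |\phi_j(f_a,\bar\mu_k)|\le(C\sqrt{c_0}\,t_0)^j\quad(a\ne k).$$
Here $R_{k,j}$ is analytic, $|R_{k,j}|\ge1/2$, and $C$ does not depend on $c_0$.

First expand each $F_k$ by repeated division, as in Schur's algorithm:
$$F_k^{(0)}=F_k,\qquad \rho_{k,j}(\zeta)=F_k^{(j)}(0,\zeta),\qquad F_k^{(j+1)}=\frac{F_k^{(j)}-\rho_{k,j}}{t\,R_{k,j}}.$$
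The Schwarz lemma gives $\|F_k^{(j+1)}\|\le(4/t_0)\|F_k^{(j)}\|$. Also $\rho_{k,j}=0$ for $j<p$, and $F_k\equiv\sum_{j\le r}\rho_{k,j}\phi_j(f_k,\bar\mu_k)$ modulo $t^{r+1}$.

With these coefficients, the full sum over $a$ and $j$ is congruent to $F+\mathcal EF$, where
$$(\mathcal EF)_k=\sum_{a\ne k}\sum_{j=p}^r\rho_{a,j}\,\phi_j(f_a,\bar\mu_k).$$
The linear operator $\mathcal E$ maps $\mathcal H_p$ to itself, and its norm is at most $K\sum_{j\ge3}(4C\sqrt{c_0})^j\le1/2$. Applying the division procedure to $(\mathrm{Id}+\mathcal E)^{-1}F$ gives the required coefficients. Every step preserves real Taylor coefficients. ∎

**Proof of Lemma 1.** Put $F(\nu)=\phi_3(w,\nu)-t^3\langle w,\nu\rangle^3$ and $Q_i=\sum_v(w_vq_v)^i$, so that $\phi_3=Q_1^3-3Q_1Q_2+2Q_3$. By (6),
$$Q_1-t\langle w,\nu\rangle=O(\eta|t|^2),\qquad Q_2=O(\eta|t|^2),\qquad Q_3=O(\eta^2|t|^3).$$
The same bounds hold for the derivatives of these three expressions in any $\nu_v$. Therefore
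$$|F|,\ |\partial F/\partial\nu_v|\le C\eta(|t|^3+|t|^4)\quad\text{on }\Omega.\tag{7}$$

Split the tuple $(F(\bar\mu_k))_k$ into its $t^3$ term and the rest. The first part lies in $\mathcal H_3$ and has norm $O(\eta t_0^3)$. The second lies in $\mathcal H_4$ and has norm $O(\eta t_0^4)$, since $t_0\ge1$. Apply Lemma 6 to both parts and add the results. This gives coefficients that are cubic in $w$ and satisfy $|\rho_{a,j}|\le(C\eta)^{\max(1,j-3)}$. It also gives $G_p(\bar\mu_k)=0$ for $p\le r$.

By (6), $\phi_j(f_a,\nu)$ and its derivatives in $\nu_v$ have modulus at most $j(4|t|/\kappa)^j$. Summing over $j$ shows that (7) holds for $G$ on a smaller disc $|t|\le c_1/\eta$, with constants independent of $r$. We may assume $\eta\le c_1$. Letting $t\to0$ for $p\le3$, and using Cauchy's estimate for $p\ge4$, we find that $G$ starts at $t^3$ and that
$$|G_p|,\ |\partial G_p/\partial\nu_v|\le\omega_p$$
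for a suitable $C_1$. Finally, integrate the derivative along the segment from $\bar\mu_k$ to $\nu$, which lies in $\mathcal D_\eta$. ∎

## Appendix B. Bias of the Corrected Moment

Let $M$ be an integer with $M\eta\le1/30$. For $\nu\in\mathcal D_\eta$ and $n\ge2M$,
$$P_{\nu,n}[|S|\le M]\le2^n(M\eta)^{n/2}\le e^{-n}.\tag{8}$$
Indeed, at least $n/2$ draws must repeat one of at most $M$ earlier words, and there are at most $2^n$ choices of their positions.

In this appendix and the next, $m\le r=\lfloor c_2/\eta\rfloor$, with $c_2$ small. Taking $M=3m$ in (8), and using $n^pe^{p-n}\le p^p$, gives
$$(n)_p\,P_{\nu,n-p}[|S|\le3m]\le(6m+p)^p\qquad\text{for all }n\ge p.\tag{9}$$

For a function bounded by $1$ on $|\zeta|<2$, the absolute values of the Taylor coefficients sum to at most $2$. So Lemma 1 gives $\sum_i|\rho_{a,j,i}|\le2\omega_j$. For small $c_2$ it follows that
$$(6m+6)^3+\sum_{a,j,i}|\rho_{a,j,i}|\,\|f_a\|_\infty^j\,(6m+2j)^j\le Cm^3,\tag{10}$$
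because the terms with a given $j$ sum to $O(m^3j^32^{-j})$. Since $|U_{j,i}(f)|\le\|f\|_\infty^j(3m+j)^j$, we also have $|V_w|\le Cm^3$.

**Lemma 7.** *For all $n\ge0$, $\nu\in\mathcal D_\eta$ and $w\in[-1,1]^D$,*
$$\Big|E_{\nu,n}V_w-\Lambda_{\nu,n}[t^3]\,\langle w,\nu\rangle^3\Big|\le Cm^3\Big(m\eta\min_k\|\nu-\bar\mu_k\|_1+e^{-r}\Big).$$

*Proof.* Write $\delta$ for the minimum. Suppose first that $n\le9r$. By (2), the difference equals $\Lambda_{\nu,n}[G(\nu)]$. By Lemma 1 and (9), its modulus is at most
$$2\sum_{p=3}^{9r}(6m+p)^p\,\omega_p\,(\delta+\mathbf 1_{p>r}).$$
In this range $6m+p\le15r$. If $15C_1c_2\le1/3$, then $(6m+p)^p\omega_p\le Cm^4\eta\,p^43^{-p}$. Summing proves the bound.

Now let $n>9r$. The statistic $V_w$ vanishes unless $|S|\le4r$, so (8) gives $|E_{\nu,n}V_w|\le Cm^3e^{-n}$. Likewise $\Lambda_{\nu,n}[t^3]\le n^3e^{3-n}\le Ce^{-r}$. ∎

## Appendix C. Tail Inequality

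**Lemma 8.** *Define*
$$Z=\max_{3\le j\le r}\ (6m+2j)^{-j}\sup_{i,b,w}\big|(\hat E-E)[b_l\,U_{j,i}(w)]\big|,$$
*where $0\le i<3m$, $b\in[-1,1]^L$ and $w\in[-1,1]^D$. Then $EZ\le C\varepsilon_N$.*

*Proof.* Fix $j$. Put $M=3m+j\le2jm$ and $U=U_{j,i}(w)$. The expression is affine in each coordinate of $b$ and $w$, so we may restrict both to sign vectors.

We have $|U|\le M^j$, and $U=0$ when $|S|\ge M$. Adding a word to a set with $|S|<M$ changes $\chi$ by at most $1/m$ and $\Phi_j$ by at most $jM^{j-1}$. So it changes $U$ by at most $H=(j+1)M^j/m$. We treat the fluctuation of the words and the conditional mean separately.

*Fluctuation of the words.* Condition on $(h,n,l)$ for every document. Changing one draw changes $U$ by at most $2H$. If $n\le2M$, McDiarmid's inequality shows that the centred $U$ is sub-Gaussian with variance proxy $nH^2\le Cj^3M^{2j}/m$. If $n>2M$, then (8) gives $E\exp(U^2/M^{2j-1})\le2$, which yields the same conclusion.

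There are $3m\,2^{D+L}$ choices of $(i,b,w)$, and $m\le D$. The expected maximum of the conditionally centred averages is therefore at most $Cj^{3/2}M^j\sqrt{(D+L)/(mN)}$.

*Conditional mean.* Let $\psi_k(n)=E_{\mu_k,n}U$. Then $\psi_k(0)=0$, and by (8),
$$|\psi_k(s+1)-\psi_k(s)|\le H\tau_s,$$
where $\tau_s=1$ for $s<2M$ and $\tau_s=e^{-s}$ otherwise. So $b_l\psi_h(n)$ is a combination of the indicators $\mathbf 1\{h=k,\ l=l',\ n>s\}$, with coefficients at most $H\tau_s$ in modulus, uniformly in $(i,b,w)$. Its expected largest deviation is at most
$$H\sum_s\tau_s\sum_{k,l'}\sqrt{P[h=k,\,l=l']/N}\ \le\ H(2M+1)\sqrt{KL/N}\ \le\ Cj^2M^j\sqrt{L/N}.$$

Divide both bounds by $(2M)^j$ and sum over $j$. ∎

**Proof of Lemma 3.** Put $\alpha_k=m^{-3}\sum_ng(k,n)\Lambda_{\mu_k,n}[t^3]$. By (9), $\alpha_k\le7^3$. For $m\le n\le2m$ we have $\Lambda_{\mu_k,n}[t^3]=(n)_3\ge2m^3/9$, so (A3) gives $\alpha_k\ge2\kappa/9$.

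By Lemma 7, $m^{-3}E[b_lV_w]$ is within $C(m\eta\,d(\bar\mu)+e^{-r})$ of $T(b;w,w,w)$. By (10), $m^{-3}|(\hat E-E)[b_lV_w]|\le CZ$ for every guess. Polarization turns these bounds on cubic forms into the stated bound on tensors, at the cost of an absolute constant. ∎

## Appendix D. Tensor Iteration

**Proof of Lemma 2.** The loss is at most $4$, so we may assume that $\tau$ is below a small constant. The first tensor has error at most $\xi=\tau+2c_3$. Put $M(u,u')=T(\mathbf 1;u,u',\mathbf 1)$.

*Step 2.* The true topics have dual vectors $f_k^*$ with $\|f^*_k\|_\infty\le1/\kappa$. The matrix $(M(\kappa f_a^*,\kappa f_{a'}^*))$ is diagonal, with entries $\kappa^2\alpha_a$. Hence $\|M-M'\|\ge c$ for every bilinear form $M'$ of rank less than $K$.

By Schur's determinant formula, the $j$th determinant for $M$ is the previous one times $(M-M')(u_j,u'_j)$, where $M'$ has rank at most $j-1$ and is fixed by the earlier choices. Determinants for $\hat M$ and $M$ differ by $O(\xi)$. By induction, for small $\xi$, the last determinant for $M$ has modulus at least $c$.

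That determinant equals $\det W\cdot\det W'\cdot\prod_k\alpha_k$, where $W=(\langle u_a,\mu_k\rangle)$ and $W'=(\langle u'_a,\mu_k\rangle)$ have entries in $[-1,1]$. Thus $W^{-1}$ is bounded. So there are combinations of the $u_a$ that are exactly dual to the $\mu_k$, with coefficients bounded by a constant $C_4-1$.

*Step 3.* Rounding these coefficients gives a feasible choice with objective $O(c_4+\xi)$. For the chosen vectors, put $A_{ak}=\langle f_a,\mu_k\rangle$. By (A1),
$$|A_{ak}A_{a'k}|=O(c_4+\xi)\qquad(a\ne a').$$
Feasibility forces each row of $A$ to contain an entry of modulus at least $c$. For small $c_4+\xi$, these entries lie in different columns. After relabelling the topics, $|A_{kk}|\ge c$, and all other entries are $O(c_4+\xi)$.

*Step 4.* Suppose that $\|f_k\|_\infty\le C$ and $|A_{kk}|\ge c$. Suppose also that the other entries of $A$ are at most $s$ in modulus, and that the current tensor has error $\xi'$. Then, in $\ell_1$,
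$$\hat T(\mathbf 1;f_k,f_k,\cdot)=\alpha_kA_{kk}^2\mu_k+O(s^2+\xi'),\qquad \hat T(\cdot\,;f_k,f_k,\mathbf 1)=\alpha_kA_{kk}^2\gamma_k+O(s^2+\xi').$$
For small $s$ and $\xi'$, normalization and projection leave an error of $O(s^2+\xi')$. The first round therefore has error below any prescribed constant $\delta_0$, once $c_4$, $c_3$ and $\tau$ are small.

Take $\delta_0\le\kappa/(4K)$. An estimate with error $\delta\le\delta_0$ is then a guess, and its dual vectors satisfy $|A_{ak}-\mathbf 1_{a=k}|\le2\delta/\kappa$. The error after the next round is at most
$$C(\delta^2+c_3\delta+\tau)\le\delta/2+C\tau\le\delta_0,$$
provided that $\delta_0$, then $c_3$ and $\tau$, are small enough. Iterating proves the lemma. ∎

## Appendix E. Moment Matching

**Proof of Lemma 4.** Put $z=(m+R)u/8\le1/2$. For $s=0,\dots,R$, let
$$y_s=1-zs/R,\qquad \vartheta_s=-u^{-1}\log y_s\in[0,(m+R)/4].$$
With $p=e^{-R}/2$, define the probability measure
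$$F'=(1-p)\,\delta_m+\frac p{R+1}\sum_s\delta_{\vartheta_s}.$$
For $\nu$, let the length be Poisson with mean $(1+\epsilon\mu(J))\vartheta$, where $\vartheta\sim F'$. If $B\in\mathcal B$ and $\mu(B)=iu$, then
$$P[S\cap B=\emptyset]=\int e^{-\vartheta(iu+\epsilon\mu(B\cap J))}\,dF'=\int e^{-\vartheta iu}\,dF'+\Delta_i .$$
By hypothesis, $\Delta_i$ depends only on $i$. We have $\Delta_0=0$. Also $|\Delta_i|\le\epsilon$, because $e^{-a}(1-e^{-\epsilon a})\le\epsilon$ for $a\ge0$. Put $\Delta_i=0$ for any $i\le R$ that does not occur.

We now solve $\sum_s\xi_sy_s^i=\Delta_i$ for $0\le i\le R$. The solution $\xi_s$ is obtained by replacing $y^i$ with $\Delta_i$ in the Lagrange polynomial of the node $y_s$. Thus
$$|\xi_s|\le\frac{\epsilon\,2^R}{(z/R)^R\,s!\,(R-s)!}\le\epsilon\Big(\frac{4e}z\Big)^R=\Big(\frac{32e}{1000}\Big)^R\le\frac p{R+1}.$$
Since $\sum_s\xi_s=0$, the measure $F=F'+\sum_s\xi_s\delta_{\vartheta_s}$ is a probability measure. For $\mu$, let the length be Poisson with mean $\vartheta\sim F$. The two values of $P[S\cap B=\emptyset]$ now agree on $\mathcal B$.

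The factorial moments of a mixed Poisson law are the moments of its random mean. Since $(m+R)^j\le e^R(m+j)^j$, both laws satisfy
$$E(n)_j\le2^j\big(m^j+e^{-R}(m+R)^j\big)\le(4(m+j))^j .$$
Under both laws, the mean lies in $[m,2m]$ with probability at least $1/2$. So we may take
$$\kappa_0=\tfrac12\inf_{m\ge3}\ \inf_{\vartheta\in[m,2m]}P\big[m\le\mathrm{Poisson}(\vartheta)\le2m\big].$$
This is positive, by the Berry–Esseen theorem for large $m$ and by continuity for the remaining $m$. ∎

## Appendix F. Completing the Proofs

**Proof of Theorem 1.** If $m\eta$ is small enough, then $m\le r$, and Lemma 3 gives the hypothesis of Lemma 2 with $\tau=C(Z+e^{-r})$. The expected loss is therefore at most $C(\varepsilon_N+e^{-r}+1/N)$. This is at most $C\varepsilon_N+e^{-c/\eta}$.

The first pair of Section 5 has a common law, so every estimator has risk at least half their distance on one of the two models.

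For the sampling term, use equal weights and Poisson$(m)$ lengths. Let the topics be uniform on disjoint blocks of $D'=2\lfloor D/(2K)\rfloor\ge4/\eta$ words. Pair the words of the first block, and give each pair the probabilities $(1\pm s)/D'$ in either order, where $s\le1/2$. This gives a hypercube of models in $\Theta$, on which the loss is $4s/D'$ times the Hamming distance.

Even with all tokens and topics revealed, neighbouring models have Kullback–Leibler divergence $O(Nms^2/D')$. Take $s=c\min\{1,\sqrt{D/(mN)}\}$. Assouad's lemma [19, Chapter 2] says that, when neighbours have bounded divergence, every estimator errs on a constant fraction of the coordinates in expectation at some vertex. So the risk is at least $cs$. The same construction on $\gamma_1$, with $2\lfloor L/2\rfloor$ labels, gives $c\min\{1,\sqrt{L/N}\}$. Averaging the three lower bounds and adjusting constants completes the proof. ∎

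**Proof of Theorem 2.** The lower bounds are the second and third pairs of Section 5.

For the upper bound, apply Lemma 1 with the given $r$, and omit the cutoff:
$$V_w^\circ=\Phi_3(w\circ x)-\sum_{a,j}\rho_{a,j}(1)\,\Phi_j(f_a\circ x).$$
The tensor defined by $m^{-3}E[b_lV^\circ_w]$ depends only on the guess and on the moments of order at most $r$. Identity (1) at $\zeta=1$ gives
$$E_{\nu,n}V_w^\circ-(n)_3\langle w,\nu\rangle^3=\sum_p(n)_p\,G_p(\nu)\big|_{\zeta=1}.$$
For every $n$, the modulus of this difference is at most
$$\min_k\|\nu-\bar\mu_k\|_1\sum_{p=3}^r\omega_p(n)_p\ +\ n^3(C\eta n)^{r-2}.$$
When $C_1\eta n\le1/2$, this follows by summing the geometric tail over $p>r$. Otherwise $\eta n$ is bounded below, and it follows from the direct bound $|V_w^\circ|\le n^3+K\sum_{j=3}^r\omega_j(2n/\kappa)^j$.

For a light-tailed model and small $\lambda$, we have $\sum_{p=3}^r\omega_pE(n)_p\le Cm^4\eta$. The inequality $n^p\le(2p)^p+2^p(n)_p$ gives $En^{r+1}\le(C(m+r))^{r+1}$. Hence
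$$m^{-3}E\big[n^3(C\eta n)^{r-2}\big]\le(1+r/m)^3(C'\lambda)^{r-2}\le(C''\lambda)^{r-2}.$$
So Lemma 2 applies, with $\tau=(C\lambda)^{r-2}$ and $\alpha_k=m^{-3}E[(n)_3\mathbf 1_{h=k}]\in[2\kappa/9,512]$.

Two models with equal moments of order at most $r$ give the same tensors. With deterministic tie-breaking, they therefore give the same output of Algorithm 1. That output is within $C(\tau+2^{-I})$ of both models. Let $I\to\infty$ and use the triangle inequality. ∎

**Proof of Theorem 3.** For almost every parameter, $\pi$ and the $\gamma_k$ have positive entries and the $\gamma_k$ are linearly independent. Moreover, the $Q=K(2^D-2)$ numbers $\mu_k(A)$, for $\emptyset\ne A\ne[D]$, are distinct points of $(0,1)$.

Let $\Gamma$ be the probability generating function of the length. The law of $(S,l)$ is determined by the vectors
$$\big(P[S\subseteq A,\ l=l']\big)_{l'}=\sum_k\pi_k\gamma_k\,\Gamma(\mu_k(A)).$$
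For $\pi'$ near $\pi$, the $\gamma_k'$ are probability vectors. The vectors $\pi'_k\gamma'_k$ form a basis of the span of the $\pi_k\gamma_k$, and they have the same sum. So the right side equals $\sum_k\pi'_k\gamma'_kz_{k,A}$, where $z_{k,A}\to\Gamma(\mu_k(A))$ as $\pi'\to\pi$.

It suffices to find a generating function $\Gamma'$ with
$$\Gamma'(0)=\Gamma(0),\qquad\Gamma'(1)=1,\qquad\Gamma'(\mu'_k(A))=z_{k,A}\quad(\emptyset\ne A\ne[D]).$$
Choose $Q+1$ positive lengths of positive probability, and change only their probabilities. The first condition then holds. The others form a square linear system for the changes.

At $\mu'=\mu$, the matrix of this system has entries $s^n$, for distinct positive nodes $s$ and distinct exponents $n$. It is nonsingular by Descartes' rule of signs. The right side tends to zero as $(\pi',\mu')\to(\pi,\mu)$. So, for nearby parameters, the solution exists and is small enough to keep all probabilities nonnegative. ∎
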